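# A SHORT PROOF OF EDMONDS' ALGORITHM FOR ORDERED SEMIGROUP COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Georgiadis extended Edmonds' arborescence algorithm to arc costs in a commutative semigroup with a compatible total preorder. His main theorem states that a suitable induced subgraph may be contracted without loss of optimality. We prove this theorem by summing one inequality over the blocks of a partition of the nodes. The same inequality shows that the algorithm is optimal, without the contraction theorem and without changing an arc of the competing arborescence. The proofs use no subtraction, duality or exchange argument.

**Key words.** Arborescence, Edmonds' Algorithm, Ordered Semigroup, Contraction, Bottleneck and Lexicographic Optimization.

## 1. Introduction

The minimum-cost arborescence problem asks for a cheapest spanning tree directed away from a given node of a directed graph. For real costs it was solved by Chu and Liu [2] and by Edmonds [3], and Karp [8] replaced Edmonds' linear programming argument by a combinatorial one. Short proofs based on reduced costs appear in [6], [7], [9] and [10]. Georgiadis [5] extended the algorithm to costs that can be added and compared but not necessarily subtracted, so that reduced costs are unavailable. His main theorem [5, Theorem 3.1] justifies one contraction. Its proof transforms a competing arborescence three times, exchanging the arcs that end in the subgraph, then exchanging those that leave it, and finally contracting. An exchange proof for his construction with real costs is also given in [11].

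Here we remove the exchanges. We treat ordinary nodes and contracted sets alike, as blocks of a partition, and group the arcs of the competitor by the block in which they end. One inequality bounds the cost of each group. The main theorem follows by summing it along a search tree, and the proof allows any number of disjoint sets to be contracted at once. For the algorithm even the search tree is unnecessary, because every set that the algorithm forms, however deeply nested, is contractible *in the original graph*.

The cost model, the algorithm and the contractibility condition (Property C in [5]) are due to Georgiadis, and the proof of our Theorem 3.2 extends his computation for a cycle of nodes to a cycle of blocks. The nearest precedent for our proof of Theorem 3.1 is the argument for nonnegative reduced costs that contracts an optimal tree and discards the surplus arcs [6], [10, Section 3.1]. Nested node sets also support the dual solutions of Edmonds [3] and Fulkerson [4], and quotients weighted by minimum trees on the blocks were considered for real weights by Buslov [1].

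Section 2 fixes the notation, Section 3 contains the proofs, and Section 4 specializes them to the standard objectives.

## 2. Terminology and Definitions

As in [5], costs lie in a set $V$ with a relation $\preceq$ and an operation $\oplus$ such that

1. $\preceq$ is transitive, and $u\preceq v$ or $v\preceq u$ for all $u,v\in V$;
2. $\oplus$ is commutative and associative;
3. $u\preceq v$ and $u'\preceq v'$ imply $u\oplus u'\preceq v\oplus v'$.

We assume no zero element, cancellation or antisymmetry. The sign $\sum$ refers to $\oplus$, and all sums below are nonempty. Ties among cheapest objects may be broken arbitrarily, since by Property 3 tied costs are interchangeable in every comparison of sums.

Let $G=(N,A)$ be a finite directed graph with at least two nodes, all reachable from a node $r$. We discard loops and arcs ending at $r$, as these lie in no arborescence with root $r$. Each arc $a$ has a cost $c_a\in V$, and a nonempty arc set $F$ has cost $C(F)=\sum_{a\in F}c_a$.

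Let $S\subseteq N-\{r\}$ be nonempty. An *$S$-forest* is an arc set without directed cycles that consists of exactly one arc ending at each node of $S$. Its *roots* are the tails of its arcs that lie outside $S$. Following its arcs backwards from any node of $S$ leads to a root, so every $S$-forest has one. An *$S$-tree* is an $S$-forest with a single root $n$, that is, an arborescence on $S\cup\{n\}$ directed out of $n$. The *spanning arborescences* of $G$ are the $(N-\{r\})$-trees.

For an $S$-forest $F$ and a nonempty $Y\subseteq S$, let $F_Y$ be the set of arcs of $F$ ending in $Y$. It is a $Y$-forest. As $Y$ runs over a partition of $S$, the sets $F_Y$ partition $F$, so $C(F)=\sum_Y C(F_Y)$.

For example, let $G$ consist of the path $T=(r\to x\to u\to y)$ and the arcs $(x,y)$ and $(y,x)$, and let $S=\{x,y\}$. Then $T_S=\{(r,x),(u,y)\}$ is an $S$-forest with roots $r$ and $u$. The two $S$-trees are $r\to x\to y$ and $u\to y\to x$.

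## 3. Optimization Problem and Optimal Algorithm

We seek a spanning arborescence $T^*$ with $C(T^*)\preceq C(T)$ for every spanning arborescence $T$.

Call a nonempty set $S\subseteq N-\{r\}$ *contractible* if, for every $S$-forest $F$ and every root $n$ of $F$, some $S$-tree with root $n$ costs at most $C(F)$. A single node other than $r$ is contractible, because each of its forests is already a tree.

Fix a partition of $N$ into $\{r\}$ and contractible sets, and call its members *blocks*. The *contraction* $\overline G$ has the blocks as nodes and $\{r\}$ as root. Its arcs are given by one rule.

- If some $Y$-tree has its root in $X$, choose a cheapest such tree $H(X,Y)$, and give $\overline G$ an arc $(X,Y)$ of cost $\bar c(X,Y)=C(H(X,Y))$.

The *expansion* of a nonempty set of arcs of $\overline G$ is the union of their trees $H(X,Y)$. The tree $H(X,Y)$ supplies one arc ending at each node of $Y$, and reaches all of $Y$ from one node of $X$. Hence, proceeding outwards from $\{r\}$, a spanning arborescence of $\overline G$ expands to a spanning arborescence of $G$ of the same cost. Likewise, a directed path starting at a block $W$ expands to an $S$-tree of the same cost with root in $W$, where $S$ is the union of the other blocks of the path.

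The inequality on which everything rests is immediate from the definitions. If $X,Y$ are blocks and $F$ is a $Y$-forest with a root in $X$, then contractibility gives a $Y$-tree with that root and cost at most $C(F)$. Thus $(X,Y)$ is an arc of $\overline G$, and

$$\bar c(X,Y)\preceq C(F). \tag{3.1}$$

We can now prove the main theorem.

**THEOREM 3.1.** *For any partition of $N$ into $\{r\}$ and contractible sets, $\overline G$ has a spanning arborescence. If $\overline T$ is one of minimum cost, its expansion $T^*$ is a minimum-cost spanning arborescence of $G$.*

*Proof.* Let $T$ be a spanning arborescence of $G$. Mark the pair of distinct blocks $(X,Y)$ if $T$ has an arc from $X$ to $Y$. The tail of that arc is a root of $T_Y$, so by (3.1) a marked pair is an arc of $\overline G$ of cost at most $C(T_Y)$. Since $T$ reaches every node from $r$, the marked arcs reach every block from $\{r\}$. A breadth-first search along them therefore yields a spanning arborescence $B$ of $\overline G$. Each block $Y\ne\{r\}$ is the head of exactly one arc of $B$, so

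$$C(T^*)=C(\overline T)\preceq \sum_{(X,Y)\in B}\bar c(X,Y)\preceq\sum_{Y\neq\{r\}}C(T_Y)=C(T).\qquad\square$$

This contains [5, Theorem 3.1]. That theorem concerns the subgraph induced by one set $S$, and its Properties A–C give the following.

- **A:** $r\notin S$.
- **B:** Every node $n\notin S$ with an arc into $S$ is the root of an $S$-tree.
- **C:** One such tree costs no more than any $S$-forest having $n$ among its roots.

Hence $S$ is contractible. Take $S$ and the remaining single nodes as blocks. Our rule gives $(\{n\},S)$ the cost of a cheapest $S$-tree with root $n$, gives $(S,\{n\})$ the cost of a cheapest arc from $S$ to $n$, and leaves the other costs unchanged. The resulting contraction and expansion are those of [5].

Two points about [5] should be noted. First, its statement says "subgraph", but this must mean an induced subgraph, as it does in the example there. Indeed, take arcs $(r,x),(x,y),(r,y)$ with real costs $0,0,1$. The arcless subgraph on $\{x,y\}$ satisfies the literal hypotheses, yet its expansion costs $1$ while the optimum is $0$. Second, the first exchange in [5] replaces $T_S$ by an $S$-tree at an arbitrary root of $T_S$, and this can create a cycle. The root $u$ does so in the example of Section 2. An exchange proof therefore needs a further argument to choose the root. Our proof needs none, since (3.1) holds for whichever arc the search finds.

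We turn to the construction of contractible sets. For each block $Y\neq\{r\}$, *select* a cheapest arc $a_Y$ of $\overline G$ ending at $Y$. Every $Y$-forest has a root, so (3.1) gives

$$\bar c(a_Y)\preceq C(F)\qquad\text{for every $Y$-forest }F. \tag{3.2}$$

Suppose that the selected arcs contain a cycle $X_0\to X_1\to\dots\to X_{m-1}\to X_0$, with indices taken modulo $m$. An *entry path* from a block $W$ off the cycle is a path of $\overline G$ of the form

$$W\to X_j\to X_{j+1}\to\dots\to X_{j-1}.$$

**THEOREM 3.2.** *For any partition of $N$ into $\{r\}$ and contractible sets, the union $S$ of the blocks on a cycle of selected arcs is contractible in $G$. Moreover, if some $S$-tree has its root in the block $W$, then there is an entry path from $W$, and a cheapest one expands to a cheapest $S$-tree with root in $W$.*

*Proof.* No arc ends at $\{r\}$, so $r\notin S$. Let $F$ be an $S$-forest with a root $n\in W$, and number the cycle so that $F$ has an arc from $n$ into $X_0$. As $X_0$ is contractible, there is an $X_0$-tree $H_0$ with root $n$ and $C(H_0)\preceq C(F_{X_0})$. In the union

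$$H=H_0\cup H(X_0,X_1)\cup\dots\cup H(X_{m-2},X_{m-1}),$$

each tree after the first has its root in the block covered by the preceding one. Thus $H$ is an $S$-tree with root $n$, and by (3.2),

$$C(H)=C(H_0)\oplus\sum_{k=1}^{m-1}\bar c(a_{X_k})\preceq\sum_{k=0}^{m-1}C(F_{X_k})=C(F).$$

So $S$ is contractible. Also, the arc $(W,X_0)$ exists and $\bar c(W,X_0)\preceq C(H_0)$, so the entry path $W\to X_0\to\dots\to X_{m-1}$ costs at most $C(F)$. Taking for $F$ a cheapest $S$-tree with root in $W$ proves the second assertion. $\square$

When all blocks are single nodes this gives [5, Theorem 3.2]. For general blocks it shows how to update the contraction after a merge, which leads to the algorithm of [5].

**Algorithm A.**

1. Start with the partition into single nodes, so that each $H(X,Y)$ is a single arc.
2. Select a cheapest arc $a_Y$ ending at each block $Y\ne\{r\}$.
3. If the selected arcs contain no cycle, return their expansion.
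4. Otherwise merge the blocks $X_0,\dots,X_{m-1}$ of one cycle into a block $S$. For every other block $W$, let $H(W,S)$ be the expansion of a cheapest entry path from $W$, and let $H(S,W)$ be a cheapest of the trees $H(X_k,W)$. Omit an arc if it has no candidate. Keep the arcs between the other blocks, and return to step 2.

In [5] the trees $H$ are recovered at the end, by undoing the merges in reverse order. Storing them as they arise gives the same output.

**THEOREM 3.3.** *Under the assumptions of Section 2, Algorithm A returns a minimum-cost spanning arborescence of $G$.*

*Proof.* At step 2, the current graph is always a contraction of $G$ for a partition into $\{r\}$ and contractible sets. This holds initially, and step 4 preserves it. For $S$ and the arcs ending at $S$, this is Theorem 3.2. For the arcs leaving $S$, it holds because a root lies in $S$ exactly when it lies in some $X_k$.

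Each merge reduces the number of blocks, so eventually the selected arcs contain no cycle. They then form a spanning arborescence of $\overline G$, and their expansion $T^*$ is one of $G$. For every spanning arborescence $T$ of $G$, (3.2) gives

$$C(T^*)=\sum_{Y\ne\{r\}}\bar c(a_Y)\preceq\sum_{Y\ne\{r\}}C(T_Y)=C(T).\qquad\square$$

## 4. Applications

The three problems treated in [5] require only a check of Properties 1–3.

**Minimum-Cost Arborescence.** Take $V=\mathbb R$ with its usual order and addition. If $\delta$ is the cost of the whole cycle, step 4 gives

$$\bar c(W,S)=\delta+\min_j\{\bar c(W,X_j)-\bar c(X_{j-1},X_j)\},$$

where $j$ ranges over the indices for which $(W,X_j)$ is an arc. These are the usual reduced costs up to the constant $\delta$. The constant affects no comparison between spanning arborescences of the new graph, as each has exactly one arc ending at $S$.

**Bottleneck Arborescence.** Take $V=\mathbb R$ with its usual order and $u\oplus v=\max\{u,v\}$. Algorithm A then minimizes the largest arc cost.

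**Lexicographically Optimal Arborescence.** Let $V$ consist of the nonincreasing real vectors of length $K$, ordered lexicographically, and let $u\oplus v$ list the $K$ largest entries of $u$ and $v$ together, counted with multiplicity. Property 1 and commutativity are clear. Either bracketing of $u\oplus v\oplus w$ lists the $K$ largest entries of the three vectors, which gives associativity.

For Property 3, note that two distinct nonincreasing vectors of equal length are ordered by the multiplicity of the largest number whose multiplicities in them differ. Merging the entries of $w$ into both preserves this comparison, and truncating to $K$ entries preserves $\preceq$. Hence $u\preceq v$ implies $u\oplus w\preceq v\oplus w$, and two applications give Property 3.
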